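# RADIAL RESCALING ALONE GIVES LAST-ITERATE CONVERGENCE OF REGRET MATCHING$^+$ IN MATRIX GAMES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The last iterate of Regret Matching$^+$ (RM$^+$) can cycle in zero-sum games. Known remedies change the direction of its update, through prediction or regularization. We show that it suffices to multiply the regret vector by an adaptively chosen scalar. We give an uncoupled, scale-invariant, no-regret choice of this scalar under which RM$^+$ converges to a Nash equilibrium in *every* two-player zero-sum matrix game. The proof exploits an implicit regularization of RM$^+$ that gradient descent-ascent lacks. We then determine exactly when rescaling can give linear convergence: if and only if the positive singular values of the value-centered payoff matrix, restricted to the equilibrium supports, are distinct. This holds for almost every game. In all such games a second rule, with simultaneous updates, converges globally and linearly. Its parameter-free version has the optimal $O(\sqrt T)$ adversarial regret and last-iterate rate $O(e^{-ct/\log^3t})$.

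## 1 INTRODUCTION

Regret matching (Hart & Mas-Colell, 2000) and RM$^+$ (Tammelin et al., 2015) are the standard local learners in large game solvers. They need no step size and are unaffected by the payoff scale. Their guarantees concern the average strategy, however, and the strategy actually played may cycle (Cai et al., 2025).

Anonymous (2026) recently proposed to control the *magnitude* of the regret vector. Their Radial IREG-PRM$^+$ expands this vector on a fixed schedule and attains a last-iterate rate $O(e^{-ct^{1-2\alpha}})$ for $\alpha\in(0,1/2)$. In that algorithm the contraction comes from a prediction step, and the expansion serves to make the prediction stable. This leaves a more basic question open:

> *Can control of the magnitude, with no other modification, make RM$^+$ converge, and how fast?*

There is reason to expect a negative answer. The magnitude acts as an inverse step size, and no schedule of nonnegative step sizes makes gradient descent-ascent converge on unconstrained bilinear problems (Shugart & Altschuler, 2025). The answer is nevertheless positive. Our contributions are as follows.

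1. **Convergence in every matrix game.** One rescaling rule makes RM$^+$ converge to a single equilibrium in every game, at a polynomial rate if the equilibrium is unique (Theorem 5.1).
2. **Linear convergence.** A second rule converges globally and linearly under a spectral condition that almost every game satisfies. Uniqueness of the equilibrium is not assumed (Theorems 6.1 and 6.2).
3. **A matching impossibility result.** If the condition fails, no rescaling rule gives linear convergence, even one that knows the game and controls both players (Theorem 7.1).
4. **Regret and scale invariance.** Both rules have parameter-free, scale-invariant, no-regret forms (Theorem 4.1).

## 2 RELATED WORKS

**Regret matching algorithms.** Cai et al. (2025) obtain linear last-iterate rates from prediction, smoothing and restarts. Zhang et al. (2026) introduce the scale-invariant predictive method IREG-PRM$^+$. Li & Huang (2026a;b), Sullins & Kash (2026) and Nguyen et al. (2026) prove last-iterate convergence for this family. The linear rates of Li & Huang require a condition on the limiting regret norm. All these results use prediction. Scalar discounting of regrets is common in practice (Brown & Sandholm, 2019), but we know of no last-iterate guarantee that rests on it alone. We take the radial viewpoint and the basic potential function from Anonymous (2026). The comparison between one RM$^+$ step and many small ones appears in Zhang et al. (2026), who use it to design predictions. Liu et al. (2022) interpret RM$^+$ as mirror descent with a growing regularizer.

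**Convergence through step sizes.** Our second rule follows the "win or learn fast" principle of Bowling & Veloso (2002), whose analysis covers continuous-time gradient play in $2\times2$ games. Payoff-dependent speeds also stabilize reinforcement learning in $2\times2$ constant-sum games (Beggs, 2005). Shugart & Altschuler (2025) obtain convergence from *negative* step sizes and rule out nonnegative schedules by a determinant argument. Theorem 7.1 applies a related determinant to a single trajectory, so that it also covers adaptive rules.

## 3 PRELIMINARY

Write $|\cdot|$ for the Euclidean norm, $\mathcal N(R)=R/\|R\|_1$ and $\phi(R)=R/|R|$.

**Matrix games.** The row player chooses $x\in\Delta_{d_x}$ to maximize $x^\top Ay$, and the column player chooses $y\in\Delta_{d_y}$ to minimize it. Write $z=(z_x,z_y)=(x,y)$. Let $v$ be the value, $Z^\star=X^\star\times Y^\star$ the equilibrium set, and
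$$\mathrm{Gap}(z)=\max_j(Ay)_j-\min_j(A^\top x)_j.$$
In round $t$, player $i$ observes only its utility vector $u_i^t$, which in self-play is $Ay^t$ or $-A^\top x^t$. Its payoff is $w_i^t=\langle u_i^t,z_i^t\rangle$ and its instantaneous regret is $r_i^t=u_i^t-w_i^t\mathbf 1$.

**Definition 3.1** (Simple game). *Let $I$ and $J$ be the sets of rows and columns used in some equilibrium. Put $B=A-v\mathbf 1\mathbf 1^\top$ and $K=B_{I\times J}$. The game is* simple *if $K$ has no repeated positive singular value.*

**Radial rules.** Starting from an arbitrary strategy $R_i^1=z_i^1$, a *radial rule* runs
$$R_i^{t+1}=[\lambda_i^tR_i^t+r_i^t]_+,\qquad z_i^{t+1}=\mathcal N(R_i^{t+1}).$$
The scalar $\lambda_i^t\in(0,\infty]$ is chosen after $u_i^t$ is observed. The choice $\lambda\equiv1$ is RM$^+$. The value $\infty$ means that the player keeps its state, as in alternating updates. With $\rho=\phi(R)=\phi(z_i)$ and $a=1/(\lambda|R|)\ge0$, one step reads
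$$H=[\rho+ar]_+,\qquad \rho^+=H/|H|.\tag{1}$$
We call $\mu=|H|-1$ the *norm growth* of the step.

**Common frame.** Both of our algorithms choose a *weight* $\omega\ge0$ and set $a=\omega/G$. The scale $G$ starts at $0$ and is raised to $2|r^t|$ whenever $|r^t|>G$. While $G=0$, all regrets vanish and the strategy is kept.

Time is divided into stages $n=1,2,\dots$ with lengths $T_n$ and budgets $b_n$. As a *safeguard*, a player whose regret within stage $n$ exceeds $Gb_n$ rescales $R$ to norm $G$ and uses $\lambda=1$ for the rest of that stage. Strategies are never reset.

> **Algorithm 1: Lumped Radial RM$^+$.**
> In stage $n$, let $s=n^{-18}$ and $\eta=s/(2n^9+1)$. A *block* has $2n^9+1$ rounds, a *window* has $2n^{20}$ blocks, and the stage has $n^{23}$ windows. Let $b_n=T_n/n$. The row player owns the odd blocks and the column player the even ones.
> 1. At the start of the stage, set $\ell\leftarrow1$.
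> 2. If $|z_i|>\ell$ at the start of an owned block, *lump*: use $\omega=s$ in its middle round and $\omega=0$ in its other rounds. In all other blocks use $\omega=\eta$ throughout.
> 3. After each window, set $\ell\leftarrow\min\{\ell,\,|\bar z_i|+1/n\}$, where $\bar z_i$ is the player's average strategy in that window.

> **Algorithm 2: Aspiration Radial RM$^+$.**
> In stage $n$, let $T_n=2^n$, $b_n=2^{n/2}$ and $\varepsilon=1/(n+4)$. With $m_i^1=w_i^1$, use
> $$\omega_i^t=\varepsilon^2\big(1-\varepsilon\,\mathrm{sgn}(w_i^t-m_i^t)\big),\qquad m_i^{t+1}=m_i^t+\varepsilon^3(w_i^t-m_i^t).\tag{2}$$
> The aspiration level $m_i$ is also updated while the safeguard is on.

## 4 ADVERSARIAL REGRET WITH SCALE INVARIANCE

**Theorem 4.1.** *For any utilities with $|r^t|\le\bar G$, Algorithm 1 has regret $O(\bar GT^{52/53})$ and Algorithm 2 has regret $O(\bar G\sqrt T)$. Neither needs to know $\bar G$ or $T$. Their strategies are unchanged under $u^t\mapsto cu^t$ for any $c>0$.*

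*Proof.* Always $G\le2\bar G$. Up to the round that triggers the safeguard, the regret in stage $n$ is at most $2\bar Gb_n+\bar G$. Afterwards $R$ dominates the further regret coordinatewise, and $|R|^2$ grows by at most $\bar G^2$ per round. The stage therefore contributes $O(\bar G(b_n+\sqrt{T_n}))$. Sum over stages, using $T_n=\Theta(n^{52})$ for Algorithm 1. Scaling the utilities scales $r,w,m,G$ alike, so $ar$ and all tests are unchanged. □

## 5 LAST-ITERATE CONVERGENCE IN EVERY MATRIX GAME

**Theorem 5.1.** *In every two-player zero-sum matrix game and from every initial profile, the self-play iterates $z^t$ of Algorithm 1 converge to a Nash equilibrium. If the equilibrium is unique, then $\mathrm{Gap}(z^t)\le Ct^{-1/106}$, where $C$ depends on $A$ and $z^1$.*

For $z^\star\in Z^\star$ we use the potential
$$V=E_x+E_y,\qquad E_i=G_i\big(|z_i^\star|-\langle\rho_i,z_i^\star\rangle\big),$$
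which is comparable to $|z-z^\star|^2$. Small equal weights increase $V$ only negligibly. A lump spends the same total weight as the small steps it replaces, but causes far more norm growth. The next lemma shows that this growth acts as a step on the regularizer $|z_i|$.

**Lemma 5.2** (Implicit regularization). *In all sufficiently late stages and for every $z^\star\in Z^\star$, a block without a lump increases $V$ by at most $\mathrm{err}$. A block in which player $i$ lumps from $z_i$, with norm growth $\mu$, increases $V$ by at most*
$$-G_i\,\mu\,\big(|z_i|-|z_i^\star|\big)+\mathrm{err}.$$
*The terms $\mathrm{err}\ge0$ sum to $O(n^{-2})$ over stage $n$.*

*Proof sketch of Theorem 5.1.* Window averages are close to $Z^\star$. A player therefore lumps only when its strategy has larger norm than its minimum-norm optimal strategy, and each lump lowers the corresponding potential. An oscillating strategy must exceed the norm of its own average, by strict convexity. Oscillation thus consumes potential and cannot persist. Appendix B gives the full proof. □

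## 6 INSTANCE-SPECIFIC LINEAR CONVERGENCE

**Theorem 6.1.** *Fix a simple game and $G_x,G_y>0$. There are $\varepsilon_0,c,C>0$ with the following property. If both players use (2) with these fixed scales, a fixed $\varepsilon\le\varepsilon_0$ and no safeguard, then for every $z^1$ there is $z^\infty\in Z^\star$ such that*
$$|z^t-z^\infty|\le Ce^{-c\varepsilon^3t}\qquad\text{for all }t\ge1.$$
*If $z^1$ is supported on $I\times J$, the bound holds with $C$ replaced by $C\,\mathrm{dist}(z^1,Z^\star)$.*

**Theorem 6.2** (Parameter-free rate). *Lebesgue-almost every $A$ is simple. In every simple game, self-play of Algorithm 2 converges to an equilibrium, and*
$$\mathrm{Gap}(z^t)\le Ce^{-ct/\log^3(t+1)},$$
*where $c,C>0$ depend on $A$ and $z^1$. In particular, both players have bounded regret and the average iterate converges at rate $O(1/T)$.*

On simple games this is faster than the guarantee for Radial IREG-PRM$^+$ at every fixed $\alpha>0$, although no prediction is used.

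*Proof sketch.* If the aspiration level equaled $v$, the losing player would always use the larger weight, and $V$ would fall in proportion to $|x^\top Ay-v|$. We add a term to $V$ that pays for the error in the aspiration level. Progress can then stall only along an orbit of the continuous-time dynamics whose payoff is constantly $v$. The following lemma excludes such orbits. Appendices C and D give the full proofs. □

**Lemma 6.3** (No constant-payoff orbits). *Let $K$ have no repeated positive singular value, and let $\alpha,\beta$ be real affine functions. Suppose that on an interval*
$$\xi_x'=\frac{K\xi_y}{\beta(\xi_y)},\qquad \xi_y'=-\frac{K^\top\xi_x}{\alpha(\xi_x)},\qquad \xi_x^\top K\xi_y=0,\tag{3}$$
*with $\alpha(\xi_x),\beta(\xi_y)>0$. Then $K\xi_y=0$ and $K^\top\xi_x=0$.*

## 7 LOWER BOUNDS FOR ALL RADIAL RULES

Call a game *linearly solvable by rescaling* if there are $C,c>0$ with the following property. From every $z^1$ supported on $I\times J$, some sequences $a_x^t,a_y^t\ge0$ in (1) give
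$$|z^t-z^\infty|\le Ce^{-ct}\,\mathrm{dist}(z^1,Z^\star)\quad\text{for all }t,\text{ for some }z^\infty\in Z^\star.$$
The sequences may depend arbitrarily on $A$ and $z^1$.

**Theorem 7.1.** *A game is linearly solvable by rescaling if and only if it is simple.*

**Proposition 7.2.** *In rock-paper-scissors, for almost every $z^1$, every convergent trajectory of a radial rule that stays fully mixed and tends to the equilibrium has $\sum_t\mathrm{Gap}(z^t)^2=\infty$. For projected gradient descent-ascent with arbitrary nonnegative step sizes and almost every $z^1$, no fully mixed trajectory tends to the equilibrium at all.*

The exceptional games matter. If $A=-A^\top$, then $K$ is skew-symmetric, so the game is not simple unless $K=0$. Theorem 5.1 covers these games, and Proposition 7.2 shows that it does so by a mechanism that gradient play does not have.

## 8 CONCLUSIONS

Rescaling the regret vector is enough to make RM$^+$ converge in every zero-sum matrix game, and one spectral condition decides whether convergence can be linear. The results have limits. The constants of Section 6 come from a compactness argument and are not explicit. Algorithm 1 proves that convergence is possible and is not tuned for practice. We prove no rate for games that are not simple and have several equilibria. Whether a single rule is near-linear on simple games and attains $t^{-1/2+o(1)}$ on all others remains open.

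## A BASIC LEMMAS

Each change of $G_i$ at least doubles it, and $G_i$ is bounded. It is therefore eventually constant, and we consider only stages after that time. If $G_i$ stays $0$, then $r_i\equiv0$, the safeguard never fires, and we may take $G_i=1$. Constants $c,C,O(\cdot)$ depend only on $A,G_x,G_y$. The finitely many earlier stages affect only the constants in Theorems 5.1 and 6.2.

Put $\pi=x^\top By$, so that $r_x=By-\pi\mathbf 1$ and $r_y=\pi\mathbf 1-B^\top x$. We use three standard facts.

- Every $z^\star\in Z^\star$ has $By^\star\le0$ and $B^\top x^\star\ge0$, with equality on $I$ and $J$ respectively. In particular, $Ky_J^\star=0$ and $K^\top x_I^\star=0$.
- Some $z^\circ\in Z^\star$ has supports $I,J$ and makes these inequalities strict outside $I,J$ (Goldman & Tucker, 1956).
- $c\,\mathrm{dist}(z,Z^\star)\le\mathrm{Gap}(z)\le C\,\mathrm{dist}(z,Z^\star)$ for all $z$ (Hoffman, 1952).

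**Lemma A.1** (One step). *In (1), let $a=\omega/G$, $\nu=H-\rho-ar\ge0$ and $\tau=|H|^2-1$. Then*
$$\tau=|H-\rho|^2+2\langle\rho,\nu\rangle\le a^2|r|^2,\qquad a\langle r,H\rangle=\tau-\langle\rho,\nu\rangle,\qquad 0\le\mu\le\tau/2.\tag{4}$$
*For any strategy $p$, the quantity $E=G(|p|-\langle\rho,p\rangle)$ is comparable to $|z_i-p|^2$, and*
$$E^+-E=-\omega\langle r,p\rangle-G\langle\nu,p\rangle+G\mu\langle\rho^+,p\rangle.\tag{5}$$

*Proof.* We have $\langle\rho,r\rangle=0$, $\langle\nu,H\rangle=0$ and $|H|\le|\rho+ar|$. Hence $\langle\rho,H\rangle=1+\langle\rho,\nu\rangle$ and $|H|^2=\langle\rho+ar,H\rangle$, which gives (4). For (5), pair $(1+\mu)\rho^+=\rho+ar+\nu$ with $p$. Finally, $E=\frac12G|p|\,|\rho-\phi(p)|^2$, and $\phi$ is bi-Lipschitz on the simplex. □

## B PROOFS FOR SECTION 5

Note that $\eta\le s^{3/2}$. Within a block, $z$ and $r$ vary by $O(s)$, and the total norm growth is $O(s^2)$.

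**Window averages.** Sum (5) over a window. Since $n^{20}s^2\le1$, we get $\sum_t\omega^t\langle r^t,p\rangle\le C$ for every $p$. Each block has total weight $s$, so replacing $\omega^t$ by $\eta$ costs $O(s^2)$ per block. The window has total weight $2n^2$, so each player's average regret in it is at most $C/n^2$. Thus
$$\mathrm{dist}(\bar z,Z^\star)\le C/n^2.\tag{6}$$
The regret in any initial part of the stage is also at most $CT_n/n^2$. So the safeguard does not fire for large $n$.

*Proof of Lemma 5.2.* Since $\langle r_x,x^\star\rangle\ge-\pi$ and $\langle r_y,y^\star\rangle\ge\pi$, equation (5) gives
$$V^+-V\le(\omega_x-\omega_y)\pi+\sum_iG_i\mu_i|z_i^\star|.\tag{7}$$
Steps of weight $\eta$ have total norm growth $O(\eta s)=O(s^{5/2})$ per block. This settles blocks without a lump.

Call a block *irregular* if some coordinate of some player has $r_j<-\sqrt s$ and $\rho_j>0$ at its start, and $\rho_j=0$ at its end. That coordinate stays zero for the next $c/\sqrt s$ blocks. Hence only an $O(\sqrt s)$ fraction of the blocks in the stage are irregular. For these, (7) gives the claim with $\mathrm{err}=O(s^2)$.

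In a regular block, each coordinate is never clipped, or is zero throughout, or has $|r_j|=O(\sqrt s)$. Suppose the row player lumps; the other case is symmetric. Number the rounds $-n^9,\dots,n^9$. The row strategy is $x$ for $t\le0$ and $x^+$ for $t>0$, so
$$\sum_t(\omega_x^t-\omega_y^t)\pi^t=-\eta\sum_tx^\top B(y^t-y^0)-\eta\sum_{t>0}(x^+-x)^\top By^t.\tag{8}$$

By regularity, $\rho_y^{t+1}-\rho_y^t=\eta(g+O(\sqrt s))$ for a fixed vector $g$. So $y^t-y^0$ is linear in $t$ up to $O(s^{3/2})$. The linear part cancels in the sum, and the first term of (8) is $O(s^{5/2})$.

The second term is $-\frac s2\langle r_x^0,x^+\rangle+O(s^{5/2})$. In the lump step, only coordinates with $|r_j|=O(\sqrt s)$ contribute to $\langle\rho,\nu\rangle$, and both factors are then $O(s^{3/2})$. Using (4) and $1/\|H\|_1=|x|+O(s)$,
$$\frac s2\langle r_x^0,x^+\rangle=\frac{G_x(\tau-\langle\rho,\nu\rangle)}{2\|H\|_1}=G_x\mu|x|+O(s^3).$$
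With (7), this proves the claim with $\mathrm{err}=O(s^{5/2})$. The stage has $2n^{43}$ blocks, so all errors sum to $O(n^{43}s^{5/2})=O(n^{-2})$. □

*Proof of Theorem 5.1.*

**Step 1: The total norm growth is small.** Let $\hat z_i$ be the unique minimum-norm optimal strategy of player $i$. At a lump, $|z_i|>|\bar z_i|+1/n$ for an earlier window of the stage. By (6), $|z_i|\ge|\hat z_i|+1/(2n)$ for large $n$. Lemma 5.2 with $z^\star=\hat z$ gives
$$\sum_{\text{late lumps}}\mu\,(|z_i|-|\hat z_i|)<\infty,\qquad\sum_{\text{lumps in stage }n}\mu\le Cn.\tag{9}$$

**Step 2: A lumping player moves little.** A lump moves $\rho$ by $O(\sqrt\mu)$, by (4). Consider the following block. A coordinate that the lump did not clip had $s|r_j|/G=|H_j-\rho_j|$, so it moves by $O(\sqrt\mu+s^2)$. A clipped coordinate starts at $0$ and has $r_j\le Cs$, so it stays $O(s^2)$.

For a window, let $D=Cs+C\sum(\sqrt\mu+s^2)$, summed over its lumps. Let $\ell_i$ be the threshold of player $i$ in the window and $\ell_i^+$ its updated value. If player $i$ lumps in all its blocks, its strategies in the window have diameter at most $D$. Otherwise, each maximal run of its lumps is adjacent to an owned block that starts with $|z_i|\le\ell_i$. In that case $|z_i^t|\le\ell_i+D$ throughout the window. Since $|\bar z_i|\ge\ell_i^+-1/n$, in both cases
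$$\operatorname{avg}_t|z_i^t-\bar z_i|^2=\operatorname{avg}_t|z_i^t|^2-|\bar z_i|^2\le C\big(D+\ell_i-\ell_i^++1/n\big).$$

**Step 3: Every late stage contains a good time.** By (9) and Cauchy–Schwarz, the sum of $D$ over the $n^{23}$ windows is $O(\sqrt{n^{43}\cdot n})=O(n^{22})$. Each threshold falls by at most $1$ in total. So in some window the last display is $O(1/n)$ for both players. By (6), some block boundary $t_n$ in stage $n$ has
$$\mathrm{dist}(z^{t_n},Z^\star)\le Cn^{-1/2}.$$

**Step 4: Convergence.** Let $z'\in Z^\star$ be a limit point of $(z^{t_n})$, and define $V$ with $z^\star=z'$. If $z_i'=\hat z_i$, the lump terms of player $i$ in Lemma 5.2 are nonpositive. Otherwise $|z_i|-|\hat z_i|$ is bounded below by a positive constant near $z'$. By (9), the lumps that player $i$ makes near $z'$ then have finite total norm growth.

So there is a neighborhood of $z'$ such that the increases of $V$, over all blocks starting in it, are summable. Since $V\to0$ along a subsequence of block boundaries, the trajectory eventually stays in this neighborhood and $V\to0$.

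If the equilibrium is unique, then $z'=\hat z$, and after $t_n$ we have $V\le C/n+\sum_{k\ge n}Ck^{-2}=O(1/n)$. Times in stage $n+1$ are $\Theta(n^{53})$, which gives the rate. □

## C PROOFS OF THEOREMS 6.1 AND 6.2

In self-play $m_y=-m_x$. Put $\eta=\varepsilon^2$, $e=m_x-v$ and $\theta=\varepsilon\,\mathrm{sgn}(\pi-e)$. Then
$$\omega_x=\eta(1-\theta),\qquad\omega_y=\eta(1+\theta),\qquad e^+=e+\eta\varepsilon(\pi-e).$$
For $z^\star\in Z^\star$, define the slacks $\chi_x=-x^\top By^\star\ge0$ and $\chi_y=x^{\star\top}By\ge0$, and let $\chi(z;z^\star)=\chi_x+\chi_y$. Let $\mathrm{out}(z)$ be the total mass of $z$ outside $I$ and $J$.

Call the state *$\delta$-close* if some $z'\in Z^\star$ satisfies
$$|z-z'|^2+|e|+\chi(z;z')\le\delta^2.$$
Since $m_x$ is an average of payoffs, all states are $\bar\delta$-close for some constant $\bar\delta>0$.

**Lemma C.1** (Halving). *In a simple game there are $L,C,\varepsilon_0>0$ with the following property. Let $\varepsilon\le\varepsilon_0$, $0<\delta\le\bar\delta$ and $T=L\lceil\varepsilon^{-3}\rceil$, and let the state at time $0$ be $\delta$-close. Then for all $t\le T$ it is $C\delta$-close and $|z^t-z^0|\le C\delta$. Moreover, it is $\delta/2$-close at some $t\in[1,T]$.*

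*Proof.* In Steps 1–3 the constants do not depend on $L$.

**Step 1: The comparator.** Let $z'$ witness closeness, and set $z^\star=(1-\delta/\bar\delta)z'+(\delta/\bar\delta)z^\circ$. Define $V$ and $\chi$ with this comparator. Since $\chi(z^0;z^\circ)\le C|z^0-z'|$, we have $V^0+\chi^0\le C\delta^2$. Also
$$z^\star_j\ge c\delta\ \text{ on }I\text{ and }J,\qquad\chi\ge c\delta\,\mathrm{out}(z).\tag{10}$$

**Step 2: Norm growth.** For the row player let $r^\star=By^\star\le0$, so that $|r-r^\star|^2\le CV$. By (4),
$$\tau\le2a\langle r,H-\rho\rangle\le2a\langle r^\star,H-\rho\rangle+2a^2|r-r^\star|^2+\tau/2.$$
Since $\langle r^\star,H\rangle\le\langle r^\star,\rho^+\rangle$, it follows that $\tau/a\le4\langle r^\star,\rho^+-\rho\rangle+C\eta V$. The first term telescopes to at most $C\chi^0$. The column player is symmetric. Writing $\tau$ from now on for the sum over both players,
$$\sum_{k<t}\tau^k\le C\eta\delta^2+C\eta^2\sum_{k<t}V^k.\tag{11}$$

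**Step 3: The Lyapunov function.** Put $\Lambda_x=\omega_x\chi_y+G_x\langle\nu_x,x^\star\rangle$, define $\Lambda_y$ symmetrically, and let $\Lambda=\Lambda_x+\Lambda_y$. By (5),
$$E_x^+-E_x=\omega_x\pi-\Lambda_x+O(\tau),\qquad E_y^+-E_y=-\omega_y\pi-\Lambda_y+O(\tau).$$
Since $\theta\pi\ge\varepsilon(|\pi|-2|e|)$,
$$V^+-V\le-2\eta\varepsilon|\pi|+4\eta\varepsilon|e|-\Lambda+C\tau.$$
Let $f=e-\frac\varepsilon2(E_x-E_y)$. The terms in $\pi$ cancel, leaving
$$f^+=f-\eta\varepsilon e+\tfrac\varepsilon2(\Lambda_x-\Lambda_y)+O(\tau).$$
Using $|e-f|\le\varepsilon V/2$, we get $|f^+|-|f|\le-\eta\varepsilon|e|+\eta^2V+\frac\varepsilon2\Lambda+C\tau$. For $\varepsilon\le1/5$, the function $W=V+5|f|$ therefore satisfies
$$W^+-W\le-\eta\varepsilon(|\pi|+|e|)-\Lambda/2+5\eta^2V+C\tau.$$

Sum this inequality, insert (11), and note that $\eta^2T\le2L\varepsilon$. If $L\varepsilon$ is below a small constant, the terms in $V$ are absorbed, and
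$$\max_{t\le T}W^t+\sum_{t<T}\big[\eta\varepsilon(|\pi^t|+|e^t|)+\Lambda^t\big]\le C\delta^2,\qquad\sum_{t<T}\tau^t\le CL\varepsilon\delta^2.\tag{12}$$
Thus $|z^t-z^\star|^2+|e^t|\le C\delta^2$.

It remains to bound $\chi_x^t=\sum_{j\notin I}x_j^t|r_j^\star|$. Fix $C'$ with $|r^t-r^\star|\le C'\delta$. Terms with $|r_j^\star|\le C'\delta$ are $O(\delta^2)$. For the others $r_j^t<0$ throughout, so $\rho_j$ does not increase and they total $O(\chi^0)$. The same holds for $\chi_y$. This proves the first claim.

**Step 4: A limiting orbit.** Suppose the second claim fails for all $L$ and $\varepsilon_0$. For each large integer $L$, choose a failing run with $\varepsilon\le L^{-2}$. Below, $o(\cdot)$ refers to $L\to\infty$.

The run contains at least $L/(3\varepsilon)$ disjoint intervals of $\lceil1/\eta\rceil$ rounds. By (10) and (12), the sums over one of them satisfy
$$\eta\sum(|\pi|+|e|+\chi)+\sum\tau=o(\delta^2),\qquad\eta\sum\mathrm{out}(z)+\sum\big(|\nu_{x,I}|+|\nu_{y,J}|\big)=o(\delta).\tag{13}$$
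On this interval, define the bounded vectors $\xi_x=(\rho_x-\phi(x^\star))_I/\delta$ and $\xi_y=(\rho_y-\phi(y^\star))_J/\delta$. Since $Ky_J^\star=0$,
$$r_{x,I}=\frac{\delta K\xi_y}{\|\rho_y\|_1}+O(\mathrm{out}(z)+|\pi|),\qquad\|\rho_y\|_1=\|\phi(y^\star)\|_1+\delta\langle\mathbf 1,\xi_y\rangle+O(\mathrm{out}(z)).$$
Hence $\xi_x^+-\xi_x=\eta K\xi_y/(G_x\|\rho_y\|_1)$, up to errors whose absolute values sum to $o(1)$. The symmetric statement holds for $\xi_y$.

Rescale time by $\eta$. By Arzelà–Ascoli, pass to a subsequence along which $\delta$ and $z^\star$ converge and $(\xi_x,\xi_y)$ converges uniformly on $[0,1]$. The limit of $\delta$ may be zero. The limiting curve solves the differential equations in (3) with affine $\alpha,\beta$. These are positive along the curve because $\|\rho_i\|_1\ge1$. Moreover,
$$\delta^2|x|\,|y|\,\xi_x^\top K\xi_y=(x-x^\star)_I^\top K(y-y^\star)_J=\pi+O(\chi+\delta\,\mathrm{out}(z)).$$
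By (13), the limit satisfies $\xi_x^\top K\xi_y=0$. Lemma 6.3 shows that it is constant, with $K\xi_y=0$ and $K^\top\xi_x=0$.

**Step 5: Contradiction.** By (13), some $t_1\ge1$ in the interval has $\mathrm{out}(z)=o(\delta)$ and $|e|+\chi=o(\delta^2)$. Step 4 gives $(By^{t_1})_I=o(\delta)$ and $\eta\sum_t|z^t-z^{t_1}|=o(\delta)$.

For $j\notin I$ we have $\rho_j^+\ge\rho_j+ar_j-\tau$. If $(By^{t_1})_j/\delta$ stayed above a positive constant along a subsequence, so would $\rho_j/\delta$ on the second half of the interval. This contradicts (13). With the same argument for columns, $\mathrm{Gap}(z^{t_1})=o(\delta)$.

The equilibrium $z''$ nearest to $z^{t_1}$ is therefore at distance $o(\delta)$. Replacing $z^\star$ by $z''$ changes $\chi$ by $O(\delta\,\mathrm{out}(z))=o(\delta^2)$. So the state at $t_1$ is $o(\delta)$-close, a contradiction. □

*Proof of Theorem 6.1.* Iterate Lemma C.1. A $\delta$-close state is $C\delta e^{-c\varepsilon^3t}$-close after $t$ rounds. The displacements between successive halvings are bounded by a geometric series, so $|z^t-z^\infty|\le C\delta e^{-c\varepsilon^3t}$ for some $z^\infty\in Z^\star$. In general take $\delta=\bar\delta$. If $z^1$ is supported on $I\times J$, then $\chi=0$ and $e^1=\pi^1=O(\mathrm{dist}(z^1,Z^\star)^2)$. We may then take $\delta\le C\,\mathrm{dist}(z^1,Z^\star)$. □

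*Proof of Theorem 6.2.* Matrices of a given shape with a repeated positive singular value form a semialgebraic set of codimension at least two. Indeed, their singular value decomposition has one fewer free singular value and is redundant by a rotation. Adding multiples of $\mathbf 1\mathbf 1^\top$ leaves codimension at least one. There are finitely many choices of $I,J$, so almost every $A$ is simple.

In a late stage $\varepsilon\le\varepsilon_0$, and the preceding proof applies until a safeguard fires. It bounds each player's regret in the stage by $\sum_t\mathrm{Gap}(z^t)\le Cn^3<G_i2^{n/2}$. So no safeguard fires, and stage $n$ ends $Ce^{-c2^n/n^3}$-close. Up to a constant factor, this quantity bounds both the gap and the displacement throughout stage $n+1$, where $t=\Theta(2^n)$. The gaps are summable, which gives the last assertion. □

## D PROOF OF LEMMA 6.3

We use the following facts about the Korteweg–de Vries (KdV) hierarchy. Let $U$ be smooth on an interval, and suppose
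$$f_0=1,\qquad f_{j+1}'=-\tfrac14f_j'''+Uf_j'+\tfrac12U'f_j.\tag{14}$$
Then each $f_j$ is a *differential polynomial* in $U$, that is, a constant-coefficient polynomial in $U,U',\dots$. If $f_k'=0$ for some $k\ge1$, then $d^2/dt^2-U$ commutes with a monic differential operator of odd order (Gesztesy & Weikard, 1998, §2.3). In that case $U$ extends meromorphically to $\mathbb C$ (Segal & Wilson, 1985, Theorem 6.10).

System (15) below is a time-changed geodesic flow on an ellipsoid. Its connection with KdV is classical (Moser, 1980; Knörrer, 1982).

**Step 1: Reduction.** The components of $\xi_x$ in $\ker K^\top$ and of $\xi_y$ in $\ker K$ are constant. Let $p,q\in\mathbb R^k$ be the remaining coordinates in singular bases. Let $\Sigma=\mathrm{diag}(\sigma_1,\dots,\sigma_k)$ list the positive singular values. Then $\alpha,\beta$ are affine in $p,q$ respectively.

Put $N=|\Sigma p|^2$ and $M=|\Sigma q|^2$. The constraint $p^\top\Sigma q=0$ makes $|p|$ and $|q|$ constant. Differentiating it gives $M\alpha=N\beta$. Hence $p=0$ if and only if $q=0$. Suppose both are nonzero. After a change of time,
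$$p'=N\Sigma q,\qquad q'=-M\Sigma p,\qquad g:=M\alpha(p)=N\beta(q)\not\equiv0.\tag{15}$$
The differential equations conserve $p^\top\Sigma q=0$, $|p|$, $|q|$ and $NM$. The solution therefore extends analytically to $\mathbb R$, and the identity for $g$ persists. By scaling $p,q$ and time, assume $NM=1$.

**Step 2: Meromorphic continuation.** Let $h=-M'/(2M)$ and $U=h^2-h'$. By (15), $\psi_l=\sqrt M\,p_l$ satisfies $\psi_l''=(U-\sigma_l^2)\psi_l$. Hence $Y_l=\psi_l^2$ satisfies
$$\sigma_l^2Y_l'=-\tfrac14Y_l'''+UY_l'+\tfrac12U'Y_l.$$
The moments $P_j=\sum_l\sigma_l^{2j+2}Y_l$ thus obey (14), with $P_0=MN=1$. Write $\prod_l(\zeta-\sigma_l^2)=\sum_ic_i\zeta^{k-i}$. Then $f_j=\sum_{i\le j}c_iP_{j-i}$ also obeys (14), and $f_k=0$. So $U$ is meromorphic on $\mathbb C$.

Because the $\sigma_l$ are distinct, each $Y_l$ is a linear combination of $P_0,\dots,P_{k-1}$. This is the only place where the spectral condition is used. It follows that $Y_l$ and $M=\sum_lY_l/|p|^2$ are differential polynomials in $U$, and hence in $h$. In particular, $M$, $N$, $h$, $p_l^2$ and $q_l^2=M^2(p_l')^2/\sigma_l^2$ are meromorphic on $\mathbb C$.

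**Step 3: An entire function.** Let $\Omega$ be the set of zeros and poles of $M$. Regard (15) as a linear system with coefficients $N,M$. Then $(p,q)$ continues along every path in $\mathbb C\setminus\Omega$. Its branches differ only in signs, and each satisfies $M\alpha(p)=N\beta(q)$.

Consider a zero of $M$ of order $d\ge1$, and let $b\in\frac12\mathbb Z$ be the order of some $p_l\not\equiv0$ there. If $b\ge0$, then $Mp_l\to0$. If $b<0$, then $q_l=Mp_l'/\sigma_l$ has order $d+b-1$, while $q_l'=-\sigma_lMp_l$ has order $d+b$. Differentiation lowers every nonzero order by one, so $d+b-1=0$. Again $Mp_l\to0$.

Thus $g=M\alpha(p)$ tends to $0$ at each zero of $M$. Symmetrically, $g=N\beta(q)$ tends to $0$ at each pole of $M$. The product $\Gamma$ of the finitely many branches of $g$ is therefore entire, is not identically zero, and vanishes on $\Omega$.

**Step 4: $M$ is rational.** We use Nevanlinna theory (Hayman, 1964, Chapters 1–3). Write $\mathsf T=\mathsf m+\mathsf N$ for the characteristic, proximity and pole-counting functions. Suppose $M$ is transcendental. Call a quantity *small* if it is $o(\mathsf T(M))$ outside a set of radii of finite measure.

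By the lemma on the logarithmic derivative, $\mathsf m(M^{(j)}/M)$ is small for all $j\ge1$. So every differential polynomial in $h$ has small $\mathsf m$, including $M$ and $Y_l$. On every branch,
$$|g|\le C|M|+C\sum_l|MY_l|^{1/2},$$
so $\mathsf T(\Gamma)=\mathsf m(\Gamma)$ is small.

The poles of $M$ have bounded order, since $M$ is a differential polynomial in $h$ and $h$ has only simple poles. Each of them is a zero of $\Gamma$. By the first main theorem,
$$\mathsf N(M)\le C\,\mathsf N(1/\Gamma)\le C\,\mathsf T(\Gamma)+O(1).$$
Hence $\mathsf T(M)$ is small, which is absurd. So $M$ is rational.

**Step 5: Conclusion.** Now all $p_l^2$ and $q_l^2$ are rational and bounded on $\mathbb R$. So $p$ and $q$ have limits at $+\infty$, and these are nonzero because $|p|,|q|$ are constant. Then $p'=N\Sigma q$ has a nonzero limit, which contradicts the boundedness of $p$. □

## E PROOFS FOR SECTION 7

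*Proof of Theorem 7.1.* Theorem 6.1 gives sufficiency. For necessity, let $\sigma>0$ be a repeated singular value of $K$, with orthonormal left singular vectors $\mathbf u_1,\mathbf u_2$ and corresponding right singular vectors $\mathbf v_1,\mathbf v_2$. Extend them by zero outside $I$ and $J$. They are orthogonal to all optimal strategies. Define $p,q\in\mathbb R^2$ by $p_l=\langle\mathbf u_l,\rho_x\rangle$ and $q_l=\langle\mathbf v_l,\rho_y\rangle$.

For small $\delta$, start from $\rho_x=\phi(\phi(x^\circ)+\delta\mathbf u_1)$ and $\rho_y=\phi(\phi(y^\circ)+\delta\mathbf v_2)$. Then $\det(p,q)=\delta^2/(1+\delta^2)$. If the game were linearly solvable, some trajectory would satisfy $|z^t-z^\infty|\le\delta_t:=C\delta e^{-ct}$, with $C,c$ independent of $\delta$.

This trajectory stays within $O(\delta)$ of $z^\circ$. Coordinates outside $I,J$ thus have negative regret and stay zero, and coordinates inside are never clipped. Since $r_{x,I}\perp\rho_{x,I}$, the number $a_x|r_{x,I}|$ is the tangent of the angle between $\rho_x$ and $\rho_x^+$. It is therefore $O(\delta_t)$, and $\mu_x=O(\delta_t^2)$.

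We have $r_{x,I}=Ky_J-\pi\mathbf 1$ and $\pi=(x-x^\infty)_I^\top Ky_J=O(\delta_t|Ky_J|)$. So $a_x|Ky_J|=O(\delta_t)$ and $a_x|\pi|=O(\delta_t^2)$. With the symmetric bounds for the column player,
$$p^+=p+a'q+O(\delta_t^2),\qquad q^+=q-b'p+O(\delta_t^2).$$
Here $a'=a_x\sigma|y|\ge0$ and $b'=a_y\sigma|x|\ge0$, and $p,q,a'q,b'p$ are all $O(\delta_t)$. Consequently
$$\det(p^+,q^+)=(1+a'b')\det(p,q)+O(\delta_t^3).$$
Since $\sum_t\delta_t^3=O(\delta^3)$, the determinant stays above $\delta^2/2$ when $\delta$ is small. This contradicts $p,q\to0$. □

*Proof of Proposition 7.2.* Here $K=A$ has a double positive singular value, and its singular vectors are orthogonal to $\mathbf 1$. Along a fully mixed trajectory there is no clipping, so exactly
$$\det(p^+,q^+)=\frac{1+a'b'}{(1+\mu_x)(1+\mu_y)}\det(p,q).$$
The initial determinant is nonzero for almost every $z^1$. Convergence to the equilibrium then forces $\sum_t(\mu_x^t+\mu_y^t)=\infty$. For large $t$,
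$$\mu_i^t=O(|z^{t+1}-z^t|^2)=O\big(\mathrm{Gap}(z^t)^2+\mathrm{Gap}(z^{t+1})^2\big),$$
which proves the first claim.

For gradient descent-ascent, define $p,q$ from $x,y$ in place of $\rho_x,\rho_y$. The same identity holds without the denominator, so $|\det(p,q)|$ never decreases. □
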